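\documentclass[fleqn,preprint,12pt,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newdefinition{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Kb}{\overline{K}}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\E}{\mathcal{E}}

\begin{document}

\begin{frontmatter}

\title{Deterministic selection of blocks from DeVore's binary sensing matrices:
recovery beyond the square root over extension fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
DeVore's binary sensing matrix has a block of $q$ rows for each point of $\F_q$ and a column for each polynomial of degree at most $r$. Coherence guarantees that $k$ of its blocks recover sparsity of order $k/r$. Fix $r\ge1$ and $e\ge3$, and let $q=p^e$ for a sufficiently large prime $p$. We select $p$ blocks, in deterministic polynomial time, such that any $k$ of them recover every $ck^e$-sparse vector by basis pursuit, where $c=c(r,e)>0$. Thus $q^{1+1/e}$ rows recover sparsity of order $q$, which is all that the full set of $q^2$ rows can do. The proof shows that, over these fields, there are Reed--Solomon codes of dimension $r+1$ and length $q^{1/e}$ that are lossless expanders for sets of size $\Omega(q)$. The earlier bound on the length was about $\sqrt q$. A second construction, for suitable extension fields of any characteristic, gives explicit Reed--Solomon codes of length polynomial in $r\log q$ with a weaker property: for fixed $0<\alpha\le1/2$, they are list recoverable from input lists of size $\ell$ up to order $q^{1-\alpha}$, with output lists of size $O(\ell^{1/(1-\alpha)})$.
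\end{abstract}

\end{frontmatter}

\section{Introduction}

Compressed Sensing (CS) reconstructs a sparse vector from a small number of linear measurements. Binary sensing matrices of low density are attractive for this purpose, since they are cheap to store and can be applied without multiplications. The usefulness of such a matrix depends on how large a sparsity it recovers for a given number of rows.

\par The basic deterministic example is due to R. DeVore \cite{devore}. It has size $q^2\times q^{r+1}$ and density $\frac1q$, and its rows fall into $q$ blocks indexed by the field $\F_q$. S. Li et al. \cite{li} have obtained related matrices from algebraic curves, and A. Amini and F. Marvasti \cite{amini} from optical orthogonal codes. P. Sasmal, R. R. Naidu, C. S. Sastry and P. V. Jampana \cite{source} have shown how to keep $k$ blocks of two such matrices and multiply them block by block, which lowers the density while the coherence remains at most $\frac rk$. The sparsity guaranteed in these works, and in the sharper analysis of M. Lotfi and M. Vidyasagar \cite{lotfi}, is at most linear in the number $k$ of ones per column. It is of order at most the square root of the row size.

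\par Our starting point is an observation about the product of \cite{source}. When applied to $e$ copies of DeVore's matrix over $\F_p$, it returns those blocks of DeVore's matrix over $\F_{p^e}$ that are indexed by the subfield $\F_p$. This choice of blocks is very economical, but it cannot recover sparsity $p$ (Proposition \ref{prop:limit}). Any other $p$ blocks give the same size, density and coherence. One may therefore ask whether some other choice recovers much more.

\par In coding theory, choosing blocks means choosing the evaluation points of a Reed--Solomon code, and the relevant properties are expansion and list recovery. V. Guruswami and A. Rudra \cite{gr} have shown that some Reed--Solomon codes are not list recoverable beyond the Johnson bound, which corresponds to the linear dependence on $k$ above. Following a question of Guruswami, B. Lund and A. Potukuchi \cite{lp} have studied how few evaluation points give lossless expansion for sets of size close to $q$. For fixed degree, they have shown that $\sqrt q$ random points suffice up to logarithmic factors, while $\Omega(\log q)$ points are necessary. A similar square root appears in \cite{glstw}. Stronger bounds are available for generic real directions \cite{mps} and for fields of size exponential in the list size \cite{bcdz,lms}. They do not help in CS, where each block costs $q$ rows. To the best of our knowledge, the exponent $\frac12$ has not been improved for any family of fields.

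\par The contributions of this paper are the following:
\begin{itemize}
\item For fixed $r\ge1$, $e\ge3$ and $q=p^e$ with $p$ a large prime, we find $p=q^{1/e}$ evaluation points, any $k$ of which give lossless expansion and stable recovery up to sparsity of order $k^e$ (Theorems \ref{thm:main} and \ref{thm:recovery}). For $k=p$ the sparsity is of order $q$, which is optimal among all sets of rows of DeVore's matrix.
\item As applications, we obtain submatrices of DeVore's matrices of every large row size $m$, with polynomially many columns, that recover sparsity $m^{1-\varepsilon}$. We also obtain list recovery from input lists of size of order $k^e$ for the above codes (Theorems \ref{thm:size} and \ref{thm:list}).
\item By a different method, in which the characteristic is arbitrary and $r,e$ may grow, we obtain explicit Reed--Solomon codes that are list recoverable with a polynomial loss in the list size (Theorem \ref{thm:explicit}). For suitable fields their length is polynomial in $r\log q$.
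\end{itemize}
\noindent Explicit binary matrices that recover sparsity $m^{1-\varepsilon}$ are already known from Parvaresh--Vardy codes \cite{guv,pv} and multiplicity codes \cite{kt}, and we do not improve on their sizes. Those codes append correlated symbols to each evaluation. What is new here is that the evaluations alone suffice. Our results give nothing new over prime fields, and they do not concern uniformly random evaluation points.

\par Section 2 collects the facts from CS that we need. Section 3 contains the construction and the proof of the main theorem, and section 4 its applications. The second construction is given in section 5, and section 6 concludes the paper.

\section{Basics of Compressed Sensing:}

Let $\Phi$ be a real $m\times M$ matrix. A vector is $s$-sparse if it has at most $s$ nonzero entries. We write $x_S$ for the restriction of $x$ to a set $S$ of coordinates, and $\sigma_s(x)$ for the $l_1$-distance from $x$ to the set of $s$-sparse vectors. Given measurements $\mathbf y$ with $\|\mathbf y-\Phi x\|_1\le\eta$, basis pursuit returns a solution $\hat x$ of
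\begin{equation*}
P_1:\quad \min_z\|z\|_1\quad\mbox{subject to}\quad\|\mathbf y-\Phi z\|_1\le\eta .
\end{equation*}
The coherence $\mu$ of $\Phi$ is the maximum of the absolute inner products of distinct columns, scaled to unit length. If $\eta=0$ and $x$ is $s$-sparse with $s<\frac12(1+\frac1\mu)$, then $\hat x=x$ \cite[Chapter 5]{fr}. To go further we use expansion. The next theorem is due to R. Berinde et al. \cite{berinde}; the constants are those of \cite[Theorems 13.10 and 13.11]{fr}.

\begin{theorem}\label{thm:bp}
Let $\Phi$ be a binary matrix with $k$ ones in each column. Suppose that, for every set $S$ of at most $2s$ columns, at least $\frac{11}{12}k|S|$ rows have a one in some column of $S$. Then
\begin{equation}\label{eq:nsp}
\|z_S\|_1\le\tfrac14\|z_{S^c}\|_1+\tfrac{3}{2k}\|\Phi z\|_1\qquad\mbox{for all } z\in\mathbb R^M,\ |S|\le s .
\end{equation}
For any matrix satisfying \eqref{eq:nsp}, every $x$ and every solution $\hat x$ of $P_1$ satisfy
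\begin{equation}\label{eq:rec}
\|x-\hat x\|_1\le\tfrac{10}{3}\sigma_s(x)+\tfrac8k\,\eta .
\end{equation}
\end{theorem}
\noindent Note that \eqref{eq:nsp} is preserved when rows are added or columns are removed.

\par Let $r\ge1$, and let $V$ be the set of polynomials in $\F_q[X]$ of degree at most $r$. For $A\subseteq\F_q$ with $|A|=k$, let $\Phi_A$ be the binary matrix with rows $(a,b)\in A\times\F_q$ and columns $f\in V$, whose entry is $1$ exactly when $f(a)=b$. It has $k$ blocks, size $kq\times q^{r+1}$, density $\frac1q$ and, for $k>r$, coherence $\frac rk$. DeVore's matrix is $\Phi_{\F_q}$. A set $S\subseteq V$ of columns meets
\[
\Gamma_A(S)=\sum_{a\in A}\bigl|\{f(a):f\in S\}\bigr|
\]
rows of $\Phi_A$. Lossless expansion means that $\Gamma_A(S)\ge(1-\varepsilon)k|S|$, for a prescribed small $\varepsilon>0$ and all $S$ up to a given size.

\begin{proposition}\label{prop:limit}
If $A$ lies in a subfield $F$ of $\F_q$, then two distinct $|F|$-sparse vectors have the same image under $\Phi_A$. In particular, no set of rows of DeVore's matrix recovers sparsity $q$. The product \cite{source} of $e$ copies of DeVore's matrix over $\F_p$ does not recover sparsity $p$.
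\end{proposition}
\begin{proof}
The columns $\{c:c\in F\}$ and the columns $\{X+c:c\in F\}$ both sum to the indicator vector of $A\times F$. This proves the first two statements. The columns of the product are indexed by tuples $(f_1,\dots,f_e)$ of polynomials over $\F_p$, and the one in block $a$ has position $(f_1(a),\dots,f_e(a))$. A basis of $\F_{p^e}$ over $\F_p$ identifies this matrix with $\Phi_A$, where $q=p^e$ and $A\subseteq\F_p$.
\end{proof}

\section{Construction Procedure:}

Throughout this section $r\ge1$ and $e\ge3$ are fixed, and implied constants depend only on them. We take $p$ to be a large prime, $K=\F_p$ and $q=p^e$. The idea is to replace the subfield $K$ by its image under a polynomial $g\in\F_q[Y]$ of bounded degree.

\par Each $f\in V$ then defines a curve $y\mapsto(y,f(g(y)))$ in $(e+1)$-dimensional space over $K$, and two columns share a row when their curves meet. Any $s$ of these curves lie on a hypersurface of degree $O(s^{1/e})$. We shall see that a typical meeting point can be slid along one curve, and that this deforms the other curve inside the hypersurface, up to any fixed order. The possible deformations of a curve are described by a bounded number of elements of $K$, however large $s$ is. Hence $g$ has to avoid only polynomially many obstructions. We begin by defining them.

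\par Put
\[
d=(r+1)e,\quad N=re+r+3,\quad B=\binom{d+N-1}{d},\quad u=B^2+1,\quad D=uN,
\]
and assume $p>D$. We fix identifications $\F_q=K^e$ and $V=K^d$. Thus $B$ is the dimension of the space of polynomials of degree less than $N$ in the $d$ coordinates of $V$. For $a\in\F_q$, let $\ev_a:V\to\F_q$ be the $K$-linear map $f\mapsto f(a)$. Let $\Kb$ be an algebraic closure of $K$, and let
\[
R=\Kb[t]/(t^N).
\]
All tensor products are over $K$. An element $w$ of $V\otimes R=R^d$ is a polynomial in $X$ with coefficients in the ring $\F_q\otimes R=R^e$. So it has a value $w(\gamma)$ at every element $\gamma$ of that ring.

\begin{definition}
A \emph{germ} is a $K$-linear space $J$ of polynomials over $K$ in the $d$ coordinates of $V$, all of degree less than $N$ and with zero constant term. Let $W_J\subseteq V$ be the common kernel of their linear parts. A \emph{$J$-arc} is an element $w\in V\otimes R$ such that $w\equiv0\pmod t$ and $P(w)=0$ for all $P\in J$.

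Given $g\in\F_q[Y]$, a point $y\in K$ is \emph{$J$-tangent} if $g'(y)\ne0$, the restriction of $\ev_{g(y)}$ to $W_J$ is injective but not surjective, and there exist a nonzero $v\in V$ and a $J$-arc $w$ such that
\begin{equation}\label{eq:tangent}
w(\gamma)=v(\gamma),\qquad\mbox{where }\gamma=g(y+t)\in\F_q\otimes R .
\end{equation}
\end{definition}

\begin{definition}
A polynomial $g\in\F_q[Y]$ of degree less than $D$ is \emph{admissible} if
\begin{itemize}
\item[(A1)] $g$ is injective on $K$;
\item[(A2)] for every $K$-subspace $W\subseteq V$ of dimension $e$, there is $y\in K$ such that $\ev_{g(y)}$ maps $W$ bijectively onto $\F_q$;
\item[(A3)] for every germ $J$, fewer than $u$ points of $K$ are $J$-tangent.
\end{itemize}
\end{definition}

\noindent The matrix is obtained in three steps.

{\bf Step-1:} Run through the polynomials of degree less than $D$ over $\F_q$, and stop at the first admissible one, say $g$.

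{\bf Step-2:} Choose any set $\Lambda\subseteq K$ of $k$ elements and put $A=g(\Lambda)$. By (A1), $|A|=k$.

{\bf Step-3:} For each $f\in V$, form the $k$-tuple $(f(a))_{a\in A}$, and replace each entry by its indicator vector of length $q$. The resulting vectors are the columns of $\Phi_A$.

\par\medskip\noindent The first lemma shows that Step-1 succeeds.

\begin{lemma}\label{lem:adm}
All but a fraction $O(1/p)$ of the polynomials of degree less than $D$ over $\F_q$ are admissible. For large $p$, Step-1 takes time $p^{O(1)}$.
\end{lemma}
\begin{proof}
Choose $g$ uniformly at random. Since $D=uN$, the Chinese remainder theorem shows that the truncated series $g(y+t)$ at any $u$ distinct points $y\in K$ are independent and uniform in $\F_q[t]/(t^N)$.

\par\noindent\textbf{Condition (A1):} Two given points have the same image with probability $1/q$. So (A1) fails with probability at most $p^2/q\le1/p$.

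\par\noindent\textbf{Condition (A2):} A subspace $W$ of dimension $e$ has $\frac{q-1}{p-1}$ nonzero elements up to scalars in $K$, and each has at most $r$ roots. So $\ev_a$ fails to be bijective on $W$ for at most a fraction $\frac r{p-1}$ of all $a\in\F_q$. There are at most $p^{de}$ subspaces, and $u>de$. Using $u$ fixed points of $K$, we see that (A2) fails with probability at most $p^{de}(\frac{r}{p-1})^u=O(1/p)$.

\par\noindent\textbf{Condition (A3):} Fix a germ $J$, and fix $a\in\F_q$ such that $\ev_a$ is injective on $W_J$ and $U=\ev_a(W_J)\ne\F_q$. By the order and the leading coefficient of a truncated series we mean those of its lowest term in $t$.

Let $w\ne w^*$ be $J$-arcs, and let $i$ be the order of $w-w^*$. Both arcs vanish modulo $t$, so every monomial of degree at least two takes the same value on them modulo $t^{i+1}$. Hence the leading coefficient of $w-w^*$ lies in $W_J\otimes\Kb$. On this space $\ev_a$ is injective. Therefore, for every $\gamma$ with constant term $a$,
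\begin{equation}\label{eq:order}
(w-w^*)(\gamma)\ \mbox{ has order } i \mbox{ and leading coefficient in } U\otimes\Kb .
\end{equation}

Equation \eqref{eq:tangent} forces $v(a)=0$. Fix such a $v\ne0$, and write $v=v_\nu(X-a)^\nu+\cdots$ in increasing powers of $X-a$, with $v_\nu\ne0$ and $1\le\nu\le r$. Call
\[
\gamma=a+\gamma_1t+\dots+\gamma_{N-1}t^{N-1}\in\F_q[t]/(t^N)
\]
\emph{solvable} if $\gamma_1\ne0$ and $w(\gamma)=v(\gamma)$ for some $J$-arc $w$. In this case $v(\gamma)$ has order $\nu$. Applying \eqref{eq:order} with $w^*=0$, we find that $w$ has order $\nu$.

Let $2\le j\le N-r$. Suppose that $\gamma$ and $\gamma^*$ are solvable, with arcs $w$ and $w^*$, that $\gamma\equiv\gamma^*\pmod{t^j}$, and that $\gamma_j\ne\gamma_j^*$. Since $w^*$ has order $\nu$, we have $w^*(\gamma)\equiv w^*(\gamma^*)\pmod{t^{j+\nu}}$. Thus
\[
(w-w^*)(\gamma)\equiv v(\gamma)-v(\gamma^*)\equiv
\nu v_\nu\gamma_1^{\nu-1}(\gamma_j-\gamma_j^*)\,t^{j+\nu-1}\pmod{t^{j+\nu}} .
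\]
Here $j+\nu-1<N$, and the displayed coefficient is a nonzero element of $\F_q$ because $\nu<p$. By \eqref{eq:order} it lies in $(U\otimes\Kb)\cap\F_q=U$. So, once $\gamma_1,\dots,\gamma_{j-1}$ are given, a solvable series has at most $|U|\le q/p$ possible values of $\gamma_j$.

There are $N-r-1=re+2$ such indices $j$, and fewer than $q^r=p^{re}$ choices of $v$. Hence a given $y$ is $J$-tangent with probability at most $p^{-2}$. This event depends only on $g(y+t)$, and the number of germs is at most $p^{B^2}$. So (A3) fails with probability at most $p^{B^2}p^up^{-2u}=1/p$.

\par\noindent\textbf{Running time:} By \eqref{eq:order}, the arc $w$ in \eqref{eq:tangent} is unique when it exists. It is therefore fixed by the Frobenius automorphism of $\Kb$, and its coefficients lie in $V$. Thus all of $g,W,J,y,v,w$ range over sets of size $p^{O(1)}$, and exhaustive search takes time $p^{O(1)}$.
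\end{proof}

\noindent The next lemma will let us slide a meeting point. It is essential that its bound is linear in $H$ and independent of the number of equations.

\begin{lemma}\label{lem:lift}
For every $T\ge1$ there is $C_1=C_1(d,N,T)$ such that the following holds for all primes $p>C_1$. Let $F_1,\dots,F_n\in K[Y,v_1,\dots,v_d]$ have degree at most $H$ in $Y$, where $H\ge1$, and total degree at most $T$ in $v=(v_1,\dots,v_d)$. Then there is a set $\E\subseteq K$ with $|\E|\le C_1H$ and the following property. If $y\in K\setminus\E$, $j\le n$ and $v^0\in K^d$ satisfy
\[
F_1(y,v^0)=\dots=F_j(y,v^0)=0,
\]
then there is $\tilde v\in R^d$ with $\tilde v\equiv v^0\pmod t$ and
\[
F_1(y+t,\tilde v)=\dots=F_j(y+t,\tilde v)=0 .
\]
\end{lemma}
\begin{proof}
Let $b=\binom{d+T}{d}$. A \emph{system} over a field $L$ is a list of $b$ polynomials in $v$, of degree at most $T$, with coefficients in $L[t]/(t^N)$. It is described by a vector of $b^2N$ elements of $L$. Call it \emph{liftable} if every common zero in $\overline L^{\,d}$ of its reduction modulo $t$ lifts to a common zero in $(\overline L[t]/(t^N))^d$. This is a first-order condition over $\overline L$. The theory of algebraically closed fields, with the characteristic unspecified, has quantifier elimination \cite[Theorem 3.2.2]{marker}. So there is a finite set $\mathcal G$ of integer polynomials, depending only on $d,N,T$, such that liftability is decided by which members of $\mathcal G$ vanish at the coefficient vector. The rule is the same for all fields.

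\par\noindent\textbf{Generic systems:} Let $\theta:L\to L[t]/(t^N)$ be a ring homomorphism with $\theta(x)\equiv x\pmod t$. We claim that, if the characteristic of $L$ is zero or sufficiently large, applying $\theta$ to the coefficients of any $b$ polynomials over $L$ of degree at most $T$ gives a liftable system.

In characteristic zero every algebraic element is a simple root of its minimal polynomial. By Hensel's lemma and Zorn's lemma, $\theta$ therefore extends to a homomorphism $\overline L\to\overline L[t]/(t^N)$ that is congruent to the identity. The image of a common zero under this extension is the required lift. Since liftability is expressed through $\mathcal G$, the claim is a single first-order sentence about a field equipped with $N-1$ unary functions, the components of $\theta$. This sentence holds in characteristic zero. By the compactness theorem, it holds in every characteristic above a bound depending only on $d,N,T$.

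\par\noindent\textbf{At most $b$ equations:} Consider a list of at most $b$ of the $F_i$, padded with zeros. Take $L=K(Y)$ and $\theta(\varphi)=\varphi(Y+t)$. By the claim, the system $F_i(Y+t,v)$ is liftable over $L$. Its coefficient vector consists of polynomials in $Y$ of degree at most $H$. Substituting this vector into the members of $\mathcal G$ gives boundedly many polynomials in $K[Y]$, of degree at most a constant times $H$. Exclude the roots of those that are nonzero. At any remaining $y\in K$, the same members of $\mathcal G$ vanish as over $L$. Hence the system $F_i(y+t,v)$ is liftable over $K$.

\par\noindent\textbf{Any number of equations:} Select those $F_i$ that are not in the $K(Y)$-linear span of their predecessors. At most $b$ are selected, and we may assume that at least one is. Let $\Delta(Y)$ be a nonzero maximal minor of their coefficient matrix, so that $\deg\Delta\le bH$. By Cramer's rule, every $F_j$ is a combination of the selected $F_i$ with $i\le j$, with coefficients in $\Delta^{-1}K[Y]$.

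Let $\E$ consist of the roots of $\Delta$ in $K$, together with the points excluded above for each of the at most $b$ initial segments of the selected list. Then $|\E|\le C_1H$. Given $y,j,v^0$ as in the statement, lift $v^0$ to a common zero of the selected $F_i(y+t,v)$ with $i\le j$. As $\Delta(y+t)$ is a unit of $R$, this lift is a zero of all of $F_1(y+t,v),\dots,F_j(y+t,v)$.
\end{proof}

\noindent We now prove the main theorem. The ordering of $S$ by means of polynomials of least degree follows I. Kalev and A. Ta-Shma \cite{kt}. Their proof ends with the uniqueness of solutions of a differential equation, which is not available when only the values of $f$ are recorded. The use of contact of bounded order, controlled by elimination, is inspired by the flecnode arguments of \cite{gk,gz}.

\begin{theorem}\label{thm:main}
For $r\ge1$ and $e\ge3$ there is $C=C(r,e)$ with the following property. Let $p>C$ be prime and $q=p^e$. Then admissible polynomials exist. If $g$ is admissible and $S\subseteq V$, there are sets $\E(f)\subseteq K$ for $f\in S$, each of size at most $C|S|^{1/e}$, such that
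\begin{equation}\label{eq:sep}
f(g(y))\ne f^*(g(y))\qquad\mbox{for all distinct } f,f^*\in S\mbox{ and } y\in K\setminus(\E(f)\cup\E(f^*)).
\end{equation}
Consequently, every $A\subseteq g(K)$ with $|A|=k$ satisfies
\begin{equation}\label{eq:exp}
\Gamma_A(S)\ge\bigl(k-C|S|^{1/e}\bigr)|S|\qquad\mbox{for all } S\subseteq V .
\end{equation}
\end{theorem}
\begin{proof}
Existence follows from Lemma \ref{lem:adm}. The map $f\mapsto f(g(Y))$ is given by an $e\times d$ matrix $\pi(Y)$, whose entries lie in $K[Y]$ and have degree at most $rD$. Let $n=|S|\ge1$, and put
\[
h=\bigl\lceil((e+1)!\,rDn)^{1/e}\bigr\rceil,\qquad H=rDh=O(n^{1/e}),\qquad T=B+N .
\]
If $H\ge p$ we may take $\E(f)=K$ for all $f$. So assume $H<p$.

\par\noindent\textbf{Ordering the columns:} Say that $Q\in K[Y,Z_1,\dots,Z_e]$ \emph{annihilates} $f$ if $Q(Y,\pi(Y)f)$ is the zero polynomial. For $Q$ of total degree at most $h$, this amounts to at most $H+1$ linear conditions. Since
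\[
\binom{h+e+1}{e+1}>\frac{(h+1)^{e+1}}{(e+1)!}\ge(h+1)rDn\ge(H+1)n,
\]
some nonzero $Q$ of degree at most $h$ annihilates all of $S$.

Given a nonempty $S'\subseteq S$, take a nonzero $Q$ of least degree that annihilates all of $S'$. It must involve some $Z_j$, and then $\partial Q/\partial Z_j\ne0$ because $h<p$. By minimality, this derivative fails to annihilate some member of $S'$. Starting from $S$ and removing such members one at a time, we obtain an ordering $f_1,\dots,f_n$ of $S$ and polynomials $Q_1,\dots,Q_n$ of degree at most $h$ such that
\begin{equation}\label{eq:peel}
Q_i\mbox{ annihilates } f_i,\dots,f_n,\qquad \lambda_i(Y):=(\nabla_ZQ_i)(Y,\pi(Y)f_i)\ne0 .
\end{equation}

\par\noindent\textbf{The germ of a column:} Expand $Q_i(Y,\pi(Y)(f_i+w))$ in the coordinates of $w$, and discard the terms of degree at least $N$ in $w$. Write what remains as
\begin{equation}\label{eq:germ}
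\sum_{j=1}^{b}\varphi_j(Y)P_j(w),
\end{equation}
with $b$ as small as possible. Then $b\le B$, and the $\varphi_j$ are linearly independent over $K$ and have degree at most $H$. Since $Q_i$ annihilates $f_i$, each $P_j$ has zero constant term. So the $P_j$ span a germ $J_i$. The part of \eqref{eq:germ} that is linear in $w$ equals $\lambda_i(Y)\cdot\pi(Y)w$. Hence
\begin{equation}\label{eq:normal}
\lambda_i(Y)\cdot\pi(Y)w=0\qquad\mbox{for all } w\in W_{J_i}.
\end{equation}

\par\noindent\textbf{The exceptional sets:} We let $\E(f_i)$ consist of the following points of $K$.
\begin{itemize}
\item[(a)] The points where the vector $\lambda_i$ vanishes. There are at most $H$.

\item[(b)] The roots of the Wronskian of $\varphi_1,\dots,\varphi_b$. This Wronskian is nonzero. Indeed, after a change of basis the $\varphi_j$ are monic with distinct degrees less than $p$, and its leading coefficient is then the Vandermonde determinant of these degrees. There are at most $BH$ roots.

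\item[(c)] The points $y$ where $\ev_{g(y)}$ is neither injective nor surjective on $W_{J_i}$. To count them, take a subspace $W$ of dimension $e$ that contains or is contained in $W_{J_i}$. These points are roots of $\det(\pi(Y)|_W)$, which is nonzero by (A2). There are at most $erD$.

\item[(d)] The roots of $g'$ and the $J_i$-tangent points. As $g$ is nonconstant of degree less than $p$, we have $g'\ne0$. By (A3) there are at most $D+u$ such points.

\item[(e)] The set given by Lemma \ref{lem:lift} for the following list. First come the $e$ coordinates of $\pi(Y)v$. Then, for $j=1,\dots,i-1$ in turn, come the coefficients of $1,\tau,\dots,\tau^{T-1}$ in
\begin{equation}\label{eq:contact}
Q_j\bigl(Y+\tau,\ \pi(Y+\tau)f_i+(\pi(Y+\tau)-\pi(Y))v\bigr).
\end{equation}
These polynomials have degree at most $H$ in $Y$. They have degree at most $T$ in $v$, because $\tau$ divides $\pi(Y+\tau)-\pi(Y)$. So there are at most $C_1H$ such points.
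\end{itemize}
In total, $|\E(f_i)|=O(H)=O(n^{1/e})$.

\par\noindent\textbf{Proof of \eqref{eq:sep}:} Suppose that $i<l$, that $y\notin\E(f_i)\cup\E(f_l)$, and that $\pi(y)f_i=\pi(y)f_l$. We shall show that $y$ is $J_i$-tangent, contrary to (d).

Put $v^0=f_i-f_l$, so that $\pi(y)v^0=0$. Consider the list in (e) attached to $f_l$. For $j\le i$, its expression \eqref{eq:contact} takes at $(y,v^0)$ the value $Q_j(y+\tau,\pi(y+\tau)f_i)$, which is zero by \eqref{eq:peel}. So $(y,v^0)$ is a common zero of the list up to and including the equations that come from $Q_i$. Lemma \ref{lem:lift} gives a lift $\tilde v=v^0+w$, with $w\in V\otimes R$ and $w\equiv0\pmod t$. Since $f_l+\tilde v=f_i+w$, the lifted equations give
\begin{equation}\label{eq:slide}
\pi(y+t)w=\pi(y+t)(f_l-f_i)
\end{equation}
and
\[
Q_i\bigl(y+t+\tau,\ \pi(y+t+\tau)(f_i+w)\bigr)\in\tau^TR[\tau].
\]
Substitute $\tau=\omega-t$, where $\omega$ is a new variable. Since $t^N=0$ and $T=B+N$, the polynomial $(\omega-t)^T$ is divisible by $\omega^B$. Moreover, all monomials of degree at least $N$ vanish at $w$. Hence, in the notation of \eqref{eq:germ},
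\[
\sum_{j=1}^{b}\varphi_j(y+\omega)P_j(w)\equiv0\pmod{\omega^B}.
\]
By (b), the polynomials $\varphi_j(y+\omega)$ are linearly independent over $K$ modulo $\omega^B$. It follows that $P_j(w)=0$ in $R$ for all $j$. Thus $w$ is a $J_i$-arc, and \eqref{eq:slide} is equation \eqref{eq:tangent} with $v=f_l-f_i\ne0$.

By (a) and \eqref{eq:normal}, the map $\ev_{g(y)}$ is not surjective on $W_{J_i}$. By (c) it is therefore injective, and by (d) we have $g'(y)\ne0$. So $y$ is $J_i$-tangent, which is the desired contradiction.

\par\noindent\textbf{Proof of \eqref{eq:exp}:} By \eqref{eq:sep} and (A1), the pairs $(f,y)$ with $f\in S$, $g(y)\in A$ and $y\notin\E(f)$ give distinct rows $(g(y),f(g(y)))$. There are at least $(k-Cn^{1/e})n$ such pairs.
\end{proof}

\noindent The recovery guarantee is now immediate.

\begin{theorem}\label{thm:recovery}
Let $r\ge1$, $e\ge3$ and $q=p^e$, where $p>C(r,e)$ is prime. Put $c=\frac12(12C)^{-e}$. For every $k\le p$, the matrix $\Phi_A$ of size $kq\times q^{r+1}$ given by Steps 1--3 satisfies \eqref{eq:nsp} and \eqref{eq:rec} for all $s\le ck^e$.
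\end{theorem}
\begin{proof}
If $|S|\le2ck^e$, then $C|S|^{1/e}\le k/12$. Apply \eqref{eq:exp} and Theorem \ref{thm:bp}.
\end{proof}

\noindent\textbf{Remark-1:} For $k=p$ we have $m=p^{e+1}$, and the recovered sparsity is $\lfloor cq\rfloor=\lfloor c\,m^{e/(e+1)}\rfloor$. By Proposition \ref{prop:limit}, no set of rows of DeVore's matrix does better by more than a constant factor.

\noindent\textbf{Remark-2:} For $k=p$ and $0<\varepsilon<1$, inequality \eqref{eq:exp} gives $\Gamma_A(S)\ge(1-\varepsilon)k|S|$ whenever $|S|\le(\varepsilon/C)^eq$. So over these fields $q^{1/e}$ evaluation points suffice, in place of the roughly $\sqrt q$ points of \cite{lp}.

\noindent\textbf{Remark-3:} The constant $C$ comes from quantifier elimination and has not been estimated. The exponent in the running time of Step-1 is large, although by Lemma \ref{lem:adm} a random $g$ succeeds with probability $1-O(1/p)$. The results are asymptotic in $p$.

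\subsection{Example:}
Let $r=1$ and $e=9$. The three matrices below have $p^{18}$ columns and density $p^{-9}$, and any two columns share at most one row. In each case the upper bound on the sparsity comes from Proposition \ref{prop:limit}. The lower bound comes from coherence in the first two cases, and from Theorem \ref{thm:recovery} in the third.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Matrix & Row size $m$ & Coherence & Recovered sparsity\\
\hline
DeVore's matrix over $\F_{p^9}$ & $p^{18}$ & $p^{-9}$ & $\Theta(p^9)=\Theta(m^{1/2})$\\
Ninefold product \cite{source} & $p^{10}$ & $p^{-1}$ & $\Theta(p)=\Theta(m^{1/10})$\\
$\Phi_{g(K)}$ with $g$ admissible & $p^{10}$ & $p^{-1}$ & $\Theta(p^9)=\Theta(m^{9/10})$\\
\hline
\end{tabular}
\end{center}

\section{Applications of the construction procedure:}

One aim of \cite{source} is to obtain matrices of general row size. Our construction reaches every large row size.

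\begin{theorem}\label{thm:size}
Fix $0<\varepsilon<1$ and $b\ge1$. For every sufficiently large $m$ and every $M\le m^b$, one can find, in deterministic time polynomial in $m$, an $m\times M$ submatrix of a DeVore matrix with the following properties. It has at most $m^{\varepsilon}$ ones in each column, and basis pursuit with $\eta=0$ satisfies $\|x-\hat x\|_1\le\frac{10}3\sigma_s(x)$ for all $x$ and all $s\le m^{1-\varepsilon}$.
\end{theorem}
\begin{proof}
Fix $e\ge3$ with $\frac1{e+1}<\varepsilon$, and fix $r$ with $r+1\ge2b$. By Bertrand's postulate there is a prime $p$ with $p^{e+1}\le m\le(2p)^{e+1}$. Put $q=p^e$. For large $m$ we have $m\le q^2$, and hence $M\le q^{r+1}$.

Take the matrix of Theorem \ref{thm:recovery} with $k=p$. Add further rows of DeVore's matrix, block by block, until there are $m$ rows, and keep any $M$ columns. Inequality \eqref{eq:nsp} still holds for all $s\le cq$, and each column has at most $2^{e+1}p$ ones. For large $m$ we have $cq\ge m^{1-\varepsilon}$ and $2^{e+1}p\le m^\varepsilon$.
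\end{proof}

\par The second application concerns the codes themselves. For $0<\rho\le1$, say that a set $A$ of $k$ points is \emph{$(\rho,\ell,L)$-list recoverable} if, for all sets $T_a\subseteq\F_q$ of size at most $\ell$, at most $L$ polynomials $f\in V$ satisfy $f(a)\in T_a$ for at least $\rho k$ points $a\in A$. The Johnson bound applies only when $\ell<\rho^2k/r$.

\begin{theorem}\label{thm:list}
Let $A$ be as in Theorem \ref{thm:recovery}, and let $0<\rho,\varepsilon\le1$. Then $A$ is $(\rho,\ell,(1+\varepsilon)\ell/\rho)$-list recoverable whenever
\[
1\le\ell\le\frac\rho3\Bigl(\frac{\varepsilon\rho k}{2C}\Bigr)^e .
\]
\end{theorem}
\begin{proof}
Otherwise there are sets $T_a$ and a set $S$ of polynomials, each agreeing with them at $\rho k$ or more points, with $(1+\varepsilon)\ell/\rho<|S|\le3\ell/\rho$. Then $C|S|^{1/e}\le\varepsilon\rho k/2$. So each $f\in S$ agrees at no fewer than $(1-\frac\varepsilon2)\rho k\ge\frac{\rho k}{1+\varepsilon}$ points $g(y)$ with $y\notin\E(f)$. By \eqref{eq:sep}, these agreements use distinct pairs $(a,b)$ with $b\in T_a$. Hence $k\ell\ge|S|\frac{\rho k}{1+\varepsilon}>k\ell$, a contradiction.
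\end{proof}

\section{A different approach to selecting the blocks:}

In this section $g$ is given by interpolation, and no search is needed. Now $p$ is any prime power, $q=p^e$, and $r,e\ge1$ need not be bounded. The conclusion is list recovery with a loss, which does not by itself imply recovery by basis pursuit. The counting argument is that of Parvaresh and Vardy \cite{pv}, in the form given by Guruswami, Umans and Vadhan \cite{guv}. The new point is the choice of $g$, which makes the Frobenius conjugates of a single Reed--Solomon symbol play the role of their correlated symbols.

\par Let $d=(r+1)e$, let $\beta$ generate the field $\F_{p^d}$ over $\F_p$, and let $\phi$ be the automorphism $x\mapsto x^p$ of this field. Put $\beta_i=\phi^{-i}(\beta)$ for $0\le i<e$. Each $\beta_i$ generates $\F_{p^d}$ and has degree $r+1$ over $\F_q$. Conjugation over $\F_q$ is generated by $\phi^e$, so no two of the $\beta_i$ are conjugate over $\F_q$. By the Chinese remainder theorem, there is a unique $g\in\F_q[Y]$ of degree less than $d$ such that
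\begin{equation}\label{eq:g}
g(\beta_0)=g(\beta_1)=\dots=g(\beta_{e-1})=\beta .
\end{equation}
Since $\beta\notin\F_q$, the polynomial $g$ is nonconstant. Hence $|g(\F_p)|\ge p/d$.

\begin{theorem}\label{thm:explicit}
Let $g$ be given by \eqref{eq:g}, let $A\subseteq g(\F_p)$ have $k$ elements, and let $0<\rho\le1$. Suppose that $h=\lfloor\rho k/(2erd)\rfloor\ge2$, and put $\kappa=\log p/\log h$. Then $A$ is $(\rho,\ell,(2\ell/\rho)^{\kappa})$-list recoverable whenever $1\le\ell<\rho h^e/2$.
\end{theorem}
\begin{proof}
Choose $\Lambda\subseteq\F_p$ that is mapped bijectively onto $A$ by $g$. Let sets $T_a$ of size at most $\ell$ be given, and put $n=\lfloor2\ell/\rho\rfloor<h^e$. For $0\le j\le n$, let $j_0,\dots,j_{e-1}$ be the digits of $j$ in base $h$. Consider the monomials
\[
Y^{\nu}Z_0^{j_0}\cdots Z_{e-1}^{j_{e-1}},\qquad0\le\nu<\rho k/2,\quad0\le j\le n .
\]
There are at least $\frac{\rho k}2(n+1)>k\ell$ of them. So some nonzero $\F_q$-linear combination $Q$ of them satisfies
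\[
Q(y,z,z^p,\dots,z^{p^{e-1}})=0\qquad\mbox{for all } y\in\Lambda,\ z\in T_{g(y)} .
\]
The minimal polynomial of $\beta$ over $\F_q$ has no root in $\F_p$. After dividing $Q$ by a power of it, we may therefore assume that $Q(\beta,Z_0,\dots,Z_{e-1})\ne0$.

Suppose that $f\in V$ satisfies $f(a)\in T_a$ at $\rho k$ or more points of $A$. Let $F_i\in\F_q[Y]$ be obtained by applying $\phi^i$ to the coefficients of $f(g(Y))$. For $y\in\F_p$ we have $F_i(y)=f(g(y))^{p^i}$. So $Q(Y,F_0(Y),\dots,F_{e-1}(Y))$ has at least $\rho k$ roots. Its degree is less than $\frac{\rho k}2+ehrd\le\rho k$, and hence it is zero. On the other hand, \eqref{eq:g} gives
\[
F_i(\beta)=\phi^i\bigl(f(g(\beta_i))\bigr)=f(\beta)^{p^i}.
\]
Therefore $f(\beta)$ is a root of $Q^*(Z)=Q(\beta,Z,Z^p,\dots,Z^{p^{e-1}})$.

Since $h\le p$, distinct indices $j$ give distinct exponents $\sum_ij_ip^i$, so $Q^*\ne0$. Since $\kappa\ge1$, each exponent satisfies
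\[
\sum_ij_ip^i\le\sum_i(j_ih^i)^\kappa\le j^\kappa\le n^\kappa .
\]
Finally, $f(\beta)$ determines $f$, because $\beta$ has degree $r+1$ over $\F_q$. So there are at most $n^\kappa$ such $f$.
\end{proof}

\noindent\textbf{Remark-4:} Fix $0<\alpha\le\frac12$, $0<\rho\le1$ and a characteristic. Given $r$ and $e$, let $p$ be the least power of the characteristic with $p^\alpha\ge4erd^2/\rho$, and take $A=g(\F_p)$. Then $h\ge p^{1-\alpha}$. So $A$ is $(\rho,\ell,(2\ell/\rho)^{1/(1-\alpha)})$-list recoverable for all $1\le\ell<\frac\rho2q^{1-\alpha}$. The length $k\le p$ is polynomial in $re$, and hence in $r\log q$.

\noindent\textbf{Remark-5:} Take $\rho=1$ in Remark-4, and let $x$ be a nonnegative $s$-sparse vector with $1\le s<\frac12q^{1-\alpha}$. Each block of $\Phi_Ax$ has at most $s$ positive entries. The columns all of whose $k$ measurements are positive thus form a set of size at most $(2s)^{1/(1-\alpha)}$, and this set contains the support of $x$.

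\section{Concluding Remarks:}

Size, density and coherence do not determine how much a block matrix recovers. For fixed $r\ge1$, $e\ge3$ and large primes $p$, the $p$ blocks of DeVore's matrix over $\F_{p^e}$ that arise from the product of \cite{source} recover sparsity of order $p$. The $p$ blocks on an admissible curve recover sparsity of order $p^e$, as the full matrix does.

\par Two questions remain open. Both of our arguments need a subfield, so they say nothing about whether $q^{\varepsilon}$ blocks suffice when $q$ is prime. We also do not know whether polylogarithmically many blocks, which suffice for the list recovery of section 5, can give lossless expansion for sets of size $q^{1-\varepsilon}$.

\end{document}
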